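# Joint Experiments on Finite Causal Models: A no-learning criterion and a classification of epistemic goals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what a group can come to know by experimenting on a finite recursive causal model. Agents have their own observables and intervene privately, and some variables are disturbed in every round. A *goal* is any formula of epistemic logic, with distributed and common knowledge, about exogenous variables that are never changed. It is *attainable* if a commonly known plan of fixed length guarantees it from a given set of initial valuations.

Suppose first that interventions are reversible. If a goal survives new information and can be written without common knowledge, it has only one kind of obstacle: a Kripke model of bounded size on which no single experiment is sure to teach anything. This yields a decision procedure and a bound on the number of experiments. We then show that decidability ends there. For every other fixed goal that new information can make true, attainability is undecidable. If interventions may permanently replace causal laws, it is undecidable for every goal that new information can make true. The lower bounds use two intervening agents, who need not be mentioned in the goal.

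## 1 Introduction

Causal models describe what would happen under an intervention (Halpern 2000; Pearl 2009). Epistemic logic describes what agents know (Fagin et al. 1995). Barbero, Schulz, Velázquez-Quesada and Xie (2023) joined the two in order to study learning from experiments. They found that the direct combination validates a *no learning* principle. They escaped it by introducing *observables*, variables that the agent reads after each intervention.

Their larger aim was to understand what the experimental method can and cannot achieve. Their logic describes the effect of given experiments on a single agent, and it leaves groups, unobserved interventions and indeterministic systems for future work. We admit all three features and ask the converse question: given a state of knowledge, does *some* way of experimenting bring it about?

**Example 1.1.** Ann and Bob want to know whether a battery is charged. Ann has a tester that lights up if she presses a button and the battery is charged. Bob sits in another room, and Ann can reach him only by switching on a bell. Because of a loose contact, the bell may also ring while the switch is off. In fact the battery is empty. ◀

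Ann can find this out in one experiment. Can the two ensure that Bob finds out, or that the fact becomes common knowledge? Could Bob find out while a third party does not? Such questions range over plans of every length, and the model of the agents' uncertainty can grow in every round. The finiteness of the system therefore does not make them decidable.

For each goal expressible with distributed and common knowledge, we determine whether its attainability is decidable.

- **A criterion (Theorem 3.2).** Let interventions be reversible, and let the goal survive new information and be expressible without common knowledge. Then it is unattainable exactly when it fails in a small *no-learning model* that maps into the initial situation. Checking such a model involves only one round of experiments.
- **A classification (Theorem 5.1).** Set aside the goals that new information can never make true. With reversible interventions, attainability is decidable for the goals just described and for no others. With permanent interventions on endogenous variables, as in Barbero et al., it is decidable for none.

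Throughout, signatures are finite, rounds are synchronous, and goals concern facts that experiments leave unchanged. The input may contain agents that the goal does not mention.

**Earlier work.** Games between a team and an environment are undecidable under imperfect information (Peterson and Reif 1979). This remains so for consensus games (Berwanger and van den Bogaard 2015) and for epistemic reachability games with propositional actions (Maubert et al. 2019). Those settings allow an environment whose state changes during play. A reversible laboratory has no such memory, and Theorem 3.2 exploits this. Related memoryless problems are decidable: finding a sequence of propositional actions without postconditions (Charrier et al. 2016), and consensus under oblivious message adversaries (Coulouma et al. 2015). Our Corollary 3.3 extends Shannon's (1956) condition for positive zero-error capacity.

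Several tools are borrowed. Berwanger et al. (2011) compare epistemic models in games by homomorphisms. Gafni and Koutsoupias (1999) and Herlihy and Rajsbaum (1997) reduce the contractibility of loops to tasks for three processes. Gao et al. (2018) relate homomorphisms of grids to fundamental groups. Devices that yield agreement only when fed the solution of another task appear in work on the consensus hierarchy (Chandra et al. 1994; Lo and Hadzilacos 2000). We also use the Novikov–Boone theorem and a theorem of Rossman (2008), both stated where they are needed.

Section 2 sets up the framework and Section 3 presents the criterion. Section 4 builds the laboratory behind the lower bounds, and Section 5 gives the classification. Section 6 concludes. The longer proofs are in the Appendix.

## 2 Causal models with several experimenters

**The structure.** A finite *signature* consists of exogenous variables $\mathcal U$, endogenous variables $\mathcal V$, and a finite non-empty range for each variable. A set $\mathcal F$ of *structural functions* gives each endogenous variable as a function of the other variables. It is *recursive* if these dependencies have no cycle. An *intervention* overwrites the exogenous variables it mentions, replaces the functions of the endogenous variables it mentions by constants, and recomputes the endogenous values. Later interventions act on the resulting model.

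**Definition 2.1 (Laboratory).** A *laboratory* consists of

- a finite signature, a recursive $\mathcal F$, and a non-empty set $\mathcal T$ of valuations complying with $\mathcal F$;
- a finite non-empty set of agents, each with a set $\mathcal O_i$ of *observables* and a set $\mathcal C_i$ of *controls*;
- a set $\mathcal N\subseteq\mathcal U$ of *noise variables*.

The sets $\mathcal C_i$ and $\mathcal N$ are pairwise disjoint. The remaining exogenous variables are the *state variables*, and their values in a valuation $\mathcal A$ form its *state* $\mathrm{st}(\mathcal A)$. The laboratory is *reversible* if $\mathcal C_i\subseteq\mathcal U\cap\mathcal O_i$ for every $i$. ◀

In a reversible laboratory, agents operate switches that they can see. This covers temporary interventions on an endogenous variable, since we can give that variable an overriding switch with an idle position. Uncertainty about laws that share a causal order is also covered, since a state variable can select among them.

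**Plans.** In a *round*, each agent intervenes on some of her controls, possibly none, and the noise variables are set to arbitrary values. Each agent $i$ then obtains a *reading* $y_i$, consisting of the values of $\mathcal O_i$. Her *record* lists the initial values of $\mathcal O_i$ and all her readings so far.

**Definition 2.2 (Plan, run).** A *plan* $\sigma$ consists of a length $t\ge0$ and, for each agent, a function from records to interventions on her controls. A *run* is a sequence $(\mathcal A,y^1,\dots,y^t)$ of a valuation $\mathcal A\in\mathcal T$ and joint readings that can result from following $\sigma$ from $\mathcal A$. ◀

A sequence of experiments cannot be merged into one. In the flashlight example of Barbero et al., $[P{=}1][P{=}0]K(B{=}0)$ is true and $[P{=}0]K(B{=}0)$ is false. So, in the presence of observables, their composition axiom $\mathbf A_{[][]}$ does not extend to epistemic consequents.

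**The language.** A *Kripke model* is a finite non-empty set of worlds, with a state for each world and an equivalence relation $\sim_i$ for each agent. A plan $\sigma$ determines a Kripke model $M_\sigma$. Its worlds are the runs, each with the state of its initial valuation, and $\sim_i$ is equality of $i$'s records. We write $M_0$ for the initial model, whose worlds are the members of $\mathcal T$.

**Definition 2.3 (Goal, attainability).** *Goals* are given by
$$\varphi::=U{=}u\mid\neg\varphi\mid\varphi\wedge\varphi\mid D_G\varphi\mid C_G\varphi,$$
where $U$ is a state variable and $G$ is a non-empty set of agents, with $|G|\ge2$ in $C_G$. The operator $D_G$ quantifies along $\bigcap_{i\in G}\sim_i$, and $C_G$ along the transitive closure of $\bigcup_{i\in G}\sim_i$. We write $K_i$ for $D_{\{i\}}$.

A plan $\sigma$ *attains* $\varphi$ from $\mathcal T_0\subseteq\mathcal T$ if $M_\sigma,r\models\varphi$ for every run $r$ that starts in $\mathcal T_0$. ◀

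Equivalence of goals means equivalence on finite Kripke models. Truth at a world depends only on its connected component. It is also unaffected by *duplicating* worlds, that is, by adding copies with the same state in the same classes.

**Gaining information.** A *homomorphism* $h:M\to N$ preserves states and every $\sim_i$. It shows that the agents are at least as well informed in $M$ as in $N$. For instance, sending each run to its initial valuation is a homomorphism $M_\sigma\to M_0$. The next definition refers to models over the agents and variables of $\varphi$, with their ranges fixed. We apply it to richer models by ignoring the rest.

**Definition 2.4.** A goal $\varphi$

- is *gainable* if $M,w\models\varphi$ and $N,h(w)\not\models\varphi$ for some homomorphism $h:M\to N$ and some $w$;
- is *persistent* if $N,h(w)\models\varphi$ implies $M,w\models\varphi$ for all homomorphisms $h:M\to N$ and all $w$;
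- has *width* $m$ if, whenever $M,w\not\models\varphi$, it also fails at $w$ in some submodel of $M$ with at most $m$ worlds. ◀

Goals built from Boolean formulas by $\wedge$, $\vee$, $D_G$ and $C_G$ are persistent. If such a goal is $C$-free and has $l$ modal operators, then it has width $l+1$. Both facts follow by induction on the goal. More generally:

**Proposition 2.5.** Every persistent goal that is equivalent to a $C$-free goal has finite width.

*Proof.* See Appendix A.1. ∎

## 3 What can be learned: no-learning models

Fix a reversible laboratory. Each agent sees her controls, so we may assume that she sets all of them in every round. For a state $s$ and a joint setting $x=(x_i)_i$, let $W(s,x)$ be the set of joint readings obtained as the noise varies. This set does not depend on earlier rounds.

**Definition 3.1 (No-learning model).** Let $P$ be a Kripke model over the agents and states of the laboratory.

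- A *move* on $P$ assigns a joint setting $x(u)$ to each world $u$, so that $u\sim_iu'$ implies $x_i(u)=x_i(u')$.
- An *uninformative answer* to this move assigns a reading $y(u)\in W(\mathrm{st}(u),x(u))$ to each world, so that $u\sim_iu'$ implies $y_i(u)=y_i(u')$.

The model $P$ is *no-learning* if every move on it has an uninformative answer. ◀

Whatever the agents try on a no-learning model, the noise can leave all of their uncertainty intact. For persistent goals of finite width, nothing else can go wrong.

**Theorem 3.2 (No-learning criterion).** Let $\varphi$ be persistent and of width $m$. Take a reversible laboratory with $k$ agents, whose signature has at most $\nu\ge2$ valuations.

**(i)** The goal $\varphi$ is unattainable from $\mathcal T_0$ if and only if there are a no-learning model $P$ with at most $m$ worlds, a homomorphism $h:P\to M_0$ and a world $w$ such that $h(w)\in\mathcal T_0$ and $P,w\not\models\varphi$.

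**(ii)** If $\varphi$ is attainable, then it is attained by a plan that depends only on the laboratory and on $m$, and whose length is at most $2(1+m\nu^{m+1})^{k(m-1)+1}$.

*Proof.* See Appendix A.2. ∎

Thus $\varphi$ is attainable when, for every candidate $(P,h,w)$, some move is informative under every choice of noise. For fixed $\varphi$, with $\mathcal F$ given by Boolean circuits and $\mathcal T,\mathcal T_0$ listed, this condition is in $\Pi_3^p$. For first-order knowledge it becomes a condition on cuts between agents.

**Corollary 3.3 (Cut criterion).** Let $\alpha$ be Boolean. In a reversible laboratory, $D_G\alpha$ is attainable from $\{\mathcal A\}$ if and only if the following holds. For every $\mathcal B\in\mathcal T$ refuting $\alpha$, and every group $H\supseteq G$ whose members all confuse $\mathcal A$ with $\mathcal B$, there are joint settings $x,x'$ that agree on $H$ and such that no $y\in W(\mathrm{st}(\mathcal A),x)$ agrees on $H$ with any $y'\in W(\mathrm{st}(\mathcal B),x')$.

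*Proof.* The goal has width 2. A two-world model over $\mathcal A,\mathcal B$ is determined by the set $H$ of agents who confuse its worlds. It fails to be no-learning exactly when such $x,x'$ exist. If $\mathcal A$ itself refutes $\alpha$, the condition fails for $\mathcal B=\mathcal A$ and $H$ the set of all agents. ∎

In Example 1.1, let the goal be that Bob knows that the battery is empty. The group $H=\{\text{Ann},\text{Bob}\}$ passes the test, because Ann can press the button. The group $H=\{\text{Bob}\}$ fails it, because the bell can always ring. So no plan succeeds. If the contact is repaired, the two positions of Ann's switch serve as $x$ and $x'$, and the goal becomes attainable.

**Random noise.** Suppose instead that the noise is drawn independently in each round, from a fixed distribution with full support. Say that a persistent $\varphi$ is *almost surely attainable* from $\mathcal A$ if, under some plan of infinite length, it eventually holds with probability one. Call $P$ *no-learning at $w$* if, for every move $x$, every reading in $W(\mathrm{st}(w),x(w))$ is the value at $w$ of an uninformative answer.

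**Theorem 3.4.** Let $\varphi$ be persistent and of width $m$, and let the laboratory be reversible. Then $\varphi$ fails to be almost surely attainable from $\mathcal A$ if and only if there are a model $P$ with at most $m$ worlds, a world $w$ and a homomorphism $h:P\to M_0$ such that $P$ is no-learning at $w$, $h(w)=\mathcal A$ and $P,w\not\models\varphi$.

*Proof.* See Appendix A.2. ∎

## 4 Limitations: a laboratory that tests contractibility

We describe laboratories by their responses. The following lemma justifies this.

**Lemma 4.1.** Let $M$ be a Kripke model, and give each agent finite non-empty sets of settings and readings. For each world $u$ and joint setting $x$, let $W(u,x)$ be a non-empty set of joint readings. Suppose there are $x^0,y^0$ with $y^0\in W(u,x^0)$ for all $u$. Then one can compute a reversible laboratory with initial model $M$ and responses $W$, up to extra state variables and readings that the agent can already predict.

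*Proof.* Keep the state variables of $M$. Add a state variable $S$ naming the world and a state variable $J_i$ naming its $\sim_i$-class. Add a control $X_i$ for each agent with more than one setting, and a noise variable $U_0$ ranging over joint readings. The endogenous tuple $(Y_i)_i$ equals $U_0$ if $U_0\in W(S,(X_i)_i)$, and equals a fixed member of that set otherwise. Agent $i$ observes $J_i$, $X_i$ and $Y_i$. Put one valuation in $\mathcal T$ for each world, with settings $x^0$ and $U_0=y^0$. ∎

**The source of undecidability.** By the Novikov–Boone theorem, there is a finitely presented group whose word problem is $\Sigma^0_1$-complete under many-one reductions (see Rotman 1995, Chapter 12). Triangulate its presentation complex, and glue one boundary circle of an annulus along a given word. The other circle is contractible exactly when the word is trivial. Hence it is $\Sigma^0_1$-hard to tell whether a simple closed edge path $\gamma$ in a finite simplicial complex $\Delta$ is contractible.

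We may assume that every closed edge walk of length at most four in $\Delta$ is contractible. Indeed, after a computable number of barycentric subdivisions, each such walk lies in an open star of the original complex. Split $\gamma$ into two arcs $\gamma_0,\gamma_1$ with common endpoints $p_0\ne p_1$.

**The laboratory $\mathcal G$.** Let $I_n$ be the path $0,1,\dots,n$, and let $\Gamma=I_3\,\square\,I_3$ be the square grid with 24 edges. For an edge $e$ on the left, right, bottom or top side of $\Gamma$, let $\Delta_e$ be $\{p_0\}$, $\{p_1\}$, $\gamma_0$ or $\gamma_1$, respectively. For every other edge, let $\Delta_e=\Delta$. Add two edges $e_L,e_R$ joining the corner $(0,0)$ to new vertices $b_L,b_R$.

There are two agents, $a$ and $b$. Grid vertices with even coordinate sum belong to $a$, and all other vertices belong to $b$. The worlds are the 26 edges, and each agent initially sees her own endpoint.

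The settings are $\mathsf{test}(p)$, for $p$ a vertex of $\Delta$, and $\mathsf{stretch}(d,c)$, for a direction $d\in\{1,2\}$ and a bit $c$. The readings are the numbers $0,1$ and the *letters* $L,R$. At a grid edge $e$ the responses are as follows.

| Settings of $a$ and $b$ | Possible readings |
|---|---|
| $\mathsf{test}(p),\mathsf{test}(p')$, with $\{p,p'\}$ a vertex or edge of $\Delta_e$ | $LL,\ RR$ |
| $\mathsf{stretch}(d,c),\mathsf{stretch}(d,c)$, with $e$ perpendicular to direction $d$ | $LL,\ RR,\ 00,\ 11$ |
| $\mathsf{stretch}(d,c),\mathsf{stretch}(d,c)$, with $e$ parallel to direction $d$ | $LL,\ RR,\ 00$ |
| $\mathsf{stretch}(d,c),\mathsf{stretch}(d,1-c)$, with $e$ parallel to direction $d$ | $LL,\ RR,\ 01,\ 11,\ 10$ |
| any other pair, called *improper* | all 16 pairs |

At $e_\mu$, for $\mu\in\{L,R\}$, agent $b$ always reads $0$. Agent $a$ reads $\mu$ if she tests, and reads $\mu$ or $0$ if she stretches. Lemma 4.1 applies, with both agents setting $\mathsf{stretch}(1,0)$ and reading $0$.

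A plan for $\mathcal G$ *reaches agreement* if its runs can be coloured $L$ and $R$ so that each agent's record determines the colour, and runs from $e_\mu$ have colour $\mu$. Equivalently, no run from $e_L$ is connected to a run from $e_R$. That is, the plan attains $C_{\{a,b\}}(S\ne e_R)$ from $e_L$.

**Theorem 4.2.** Some plan for $\mathcal G$ reaches agreement if and only if $\gamma$ is contractible. Whether or not it is, every finite level of mutual knowledge of $S\neq e_R$ is attainable from $e_L$.

*Proof.* See Appendix A.3. ∎

The idea is that stretching turns the agents' uncertainty into a finer grid. On a fine enough grid, they can submit a contraction of $\gamma$ as a test. A single improper pair of settings, anywhere in the connected model, lets the noise cancel the progress of that round.

## 5 The classification of goals

Fix a goal $\varphi$. The problem $\mathrm{Att}(\varphi)$ takes a laboratory and a set $\mathcal T_0$, and asks whether $\varphi$ is attainable from $\mathcal T_0$. The agents and state variables of the laboratory must include those of $\varphi$. The problem $\mathrm{Att}_{\rm rev}(\varphi)$ is its restriction to reversible laboratories.

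**Theorem 5.1 (Classification).** Let $\varphi$ be any goal.

**(i)** If $\varphi$ is not gainable, then it is attainable from $\mathcal T_0$ exactly when it already holds throughout $\mathcal T_0$.

**(ii)** If $\varphi$ is persistent and equivalent to a $C$-free goal, then $\mathrm{Att}_{\rm rev}(\varphi)$ is decidable.

**(iii)** In every other case, $\mathrm{Att}_{\rm rev}(\varphi)$ is $\Sigma^0_1$-complete.

**(iv)** If $\varphi$ is gainable, then $\mathrm{Att}(\varphi)$ is $\Sigma^0_1$-complete.

The lower bounds hold when only two agents have controls. For persistent $\varphi$, (iii) holds even if $\mathcal T_0$ is a singleton and every agent occurs in $\varphi$, and it also holds for almost sure attainability.

*Proof.* See Appendix A.4. ∎

Here are some instances, with $p$ an atom over a binary variable.

| Goal | Reversible laboratories | All laboratories |
|---|---|---|
| $\neg K_ip$ | decidable | decidable |
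| $K_ip$, $\;D_Gp$, $\;K_iK_jK_ip$ | decidable | undecidable |
| $C_{\{i,j\}}p$ | undecidable | undecidable |
| $K_ip\wedge\neg K_jp$ | undecidable | undecidable |

In the undecidable cases, no computable function of the laboratory bounds the number of rounds needed, since the plans of any given length can be checked.

**Axiom systems.** The axiom systems of Barbero et al. are computed from a finite signature. No such scheme exists once the language can express attainability. Count $\mathcal N$, $\mathcal O_i$ and $\mathcal C_i$ as part of the signature. Consider a language with atoms for all variables, atomic counterfactuals $[\vec X{=}\vec x]V{=}v$, Boolean connectives and common knowledge. Add formulas $\Diamond\varphi$, true at $\mathcal A$ when the goal $\varphi$ is attainable from $\{\mathcal A\}$.

**Corollary 5.2.** The set of pairs consisting of a finite signature and a formula valid in all its laboratories is not recursively enumerable. This holds even for two agents and reversible laboratories.

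*Proof.* One formula $\chi$ describes $\mathcal G$ at $e_L$. Its atoms fix the actual valuation, and counterfactuals that set all variables but one fix the laws. Common knowledge formulas list exactly the valuations in the connected component, which is all of $\mathcal T$ that attainability depends on. Hence $\chi\to\neg\Diamond C_{\{a,b\}}(S\ne e_R)$ is valid exactly when $\gamma$ is not contractible. ∎

## 6 Conclusions

The no learning principle was first identified as a defect of a logic without observables. In a local form, it gives a complete account of failure for reversible experiments and persistent goals of finite width. Theorem 5.1 shows that no decidable criterion covers any further gainable goal, and that permanent interventions remove decidability for every gainable goal.

Several questions remain. Our lower bounds for non-persistent goals and for permanent interventions use two extra agents and several initial valuations, and we have not classified the problem without them. We have not addressed how to decide which case of Theorem 5.1 a given formula falls under. Finally, knowledge here means certainty, even when the noise is random. Goals stated in terms of degrees of belief need a separate analysis.

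## A Appendix

### A.1 Proof of Proposition 2.5

Rossman (2008) proved that a first-order sentence in a finite relational vocabulary, if preserved under homomorphisms between finite structures, is equivalent on finite structures to an existential positive sentence.

Let $\varphi$ be persistent and $C$-free, with agents $1,\dots,k$. If $k=0$, it has width 1. Otherwise take $k$-ary relation symbols $R_s$ and $R_s^*$ for each state $s$. Read a finite structure as a Kripke model as follows. The worlds are the true facts $R_s(\bar c)$ and $R^*_s(\bar c)$, each with state $s$. Two facts are $\sim_i$-related when their $i$-th arguments coincide.

The statement "$\varphi$ fails at some starred fact" is first-order. By persistence it is preserved under homomorphisms. Let $m$ be the number of atoms in an equivalent existential positive sentence.

Suppose $M,w\not\models\varphi$. Form the structure whose elements are the agents' classes and which has the fact $R_{\mathrm{st}(u)}([u]_1,\dots,[u]_k)$ for each world $u$, starred exactly when $u=w$. Its Kripke model is $M$ up to duplicates, so it satisfies the sentence. It still does so after we delete all but at most $m$ witnessing facts. The starred fact must be among those kept, and $\varphi$ fails there. Choosing one world of $M$ for each remaining fact gives the required submodel. ∎

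### A.2 Proofs of Theorems 3.2 and 3.4

**A no-learning model defeats every plan.** Take $P,h,w$ as in Theorem 3.2(i), and fix a plan. We construct homomorphisms $h_t$ from $P$ to the model after $t$ rounds, starting with $h_0=h$.

Given $h_t$, let $x(u)$ be the joint setting that the plan prescribes at $h_t(u)$. This is a move on $P$, because $h_t$ preserves each $\sim_i$. Choose an uninformative answer $y$, and let $h_{t+1}(u)$ be $h_t(u)$ followed by $y(u)$. This map is again a homomorphism.

The run $h_t(w)$ starts in $\mathcal T_0$. By persistence, $\varphi$ fails there.

**A plan that tries everything.** Let $N$ be the model after $t$ rounds of some plan. It has at most $\nu^{t+1}$ worlds. A *small move* is a move on a submodel of $N$ with at most $m$ worlds, and there are at most $\nu^{m(t+2)}$ small moves. Call a list of moves on $N$ *complete* if every small move is the restriction of a listed move.

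Draw a move by choosing a setting uniformly and independently for each class of each agent. It extends a given small move with probability at least $\nu^{-m}$. A list of $\ell=m\nu^{m+1}(t+2)$ independent moves is therefore incomplete with probability at most
$$\nu^{m(t+2)}\exp(-\ell\nu^{-m})=(\nu e^{-\nu})^{m(t+2)}<1.$$
So a complete list of length $\ell$ exists.

Our plan has $n=k(m-1)+1$ *phases*. In each phase, the agents perform a complete list of moves on the model reached at the start of that phase, one move per round. They can do this because each remembers her record at that time. Each phase multiplies $t+2$ by $1+m\nu^{m+1}$, which gives the length stated in (ii).

**If this plan fails, a no-learning model exists.** Suppose $\varphi$ fails at a final run $r$ that starts in $\mathcal T_0$. Choose a submodel $Q\ni r$ with at most $m$ runs in which $\varphi$ fails at $r$.

For $0\le j\le n$, let $Q_j$ have the worlds of $Q$, with $\sim_i$ meaning that $i$'s records agree up to the end of phase $j$. These partitions become finer as $j$ grows. The total number of classes, over all agents, lies between $k$ and $km$. Hence $Q_j=Q_{j+1}$ for some $j<n$. Put $P=Q_j$.

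The identity is a homomorphism $Q\to P$, so $\varphi$ fails at $r$ in $P$. Taking initial valuations is a homomorphism $P\to M_0$.

It remains to show that $P$ is no-learning. A move on $P$ induces a small move on the model reached after phase $j$, so some round of phase $j+1$ performs an extension of it. The readings of that round, along the runs in $Q$, answer the move. This answer is uninformative, because $Q_j=Q_{j+1}$. This proves Theorem 3.2. ∎

**Random noise.** We first show that a persistent $\varphi$ is almost surely attainable from $\mathcal A$ in a reversible laboratory if and only if

$$\text{some finite plan }\sigma\text{ has a run }r\text{ from }\mathcal A\text{ with }M_\sigma,r\models\varphi.\tag{1}$$

Necessity is clear. For sufficiency, repeat $\sigma$ forever, with each agent using only her initial observation and the readings of the current repetition. Almost surely some repetition produces the readings of $r$. Projecting runs onto that repetition is a homomorphism to $M_\sigma$, so $\varphi$ then holds.

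Suppose $P,h,w$ are as in Theorem 3.4. In the construction of $h_t$, we can now make $h_t(w)$ follow any prescribed run from $\mathcal A$. So (1) fails.

Conversely, suppose (1) fails. Use the plan in phases, but perform each listed move $\nu$ times. Let $r$ be a run from $\mathcal A$ along which each listed move produces all the readings possible for it there. The goal fails at $r$, and we obtain $P=Q_j$ as before. Given a move on $P$ and a possible reading at $r$, choose a round of phase $j+1$ that performs the move and shows that reading along $r$. Its readings form the required answer, so $P$ is no-learning at $r$. ∎

### A.3 Proof of Theorem 4.2

A *sheet* is a grid $I_{n_1}\square I_{n_2}$ together with a map $(i,j)\mapsto(\alpha(i),\beta(j))$ to $\Gamma$, where $\alpha$ and $\beta$ are walks from $0$ to $3$ in $I_3$. It is *standard* if both walks have the form $0,1,2,1,2,\dots,1,2,3$. A *filling* is a map $f$ from the vertices of the sheet to those of $\Delta$ such that $\{f(u),f(v)\}$ is a vertex or edge of $\Delta_e$ whenever the edge $uv$ lies over $e$.

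**Lemma A.1.** If some sheet has a filling, then $\gamma$ is contractible. If $\gamma$ is contractible, then some standard sheet has a filling.

*Proof.* Extend a filling linearly over the edges. It then extends over the squares, since closed walks of length at most four are contractible. The resulting map of a disc sends the left side to $p_0$, the right side to $p_1$, the bottom into $\gamma_0$ and the top into $\gamma_1$. The arcs are contractible, so its boundary is homotopic to $\gamma$, up to orientation.

Conversely, if $\gamma$ is contractible, there is a continuous $F:[0,1]^2\to|\Delta|$ with these four boundary conditions. Take the grid of mesh $1/n$, with $n$ odd. For large $n$, every grid point $u$ has a vertex $f(u)$ whose open star contains the $F$-images of $u$ and of its neighbours.

For neighbours $u,v$, both $f(u)$ and $f(v)$ are then vertices of the smallest simplex containing $F(u)$. This simplex belongs to every subcomplex containing $F(u)$. In a standard sheet, an edge lies over a side of $\Gamma$ only if it lies on the corresponding side of the sheet. So $f$ is a filling. ∎

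**If $\gamma$ is contractible, agreement is possible.** Fix a standard sheet with a filling $f$. Each agent at a grid vertex keeps a *position* in a standard sheet. Initially the sheet is $\Gamma$ and her position is her endpoint. Until a letter is read, we maintain two conditions: each position lies over the agent's endpoint, and the two positions are adjacent if the state is a grid edge.

To lengthen the sheet by two in direction $d$, an agent with $d$-th coordinate $j$ sets $\mathsf{stretch}(d,c)$, where $c=1$ exactly if $j\ge2$. On reading a number $z$, she replaces $j$ by $\lambda(j,z)$, where
$$\lambda(0,z)=0,\quad\lambda(1,0)=1,\quad\lambda(2,1)=2,\quad\lambda(1,1)=3,\quad\lambda(2,0)=4,$$
and $\lambda(j,z)=j+2$ for $j\ge3$. The new position lies over the same vertex of $\Gamma$. The settings are proper and adjacency is kept, as three cases show.

- On a perpendicular edge, the agents have the same $j$, the same $c$ and the same reading.
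- On a parallel edge with coordinates $(1,2)$, the readings $01,11,10$ give the coordinates $(1,2),(3,2),(3,4)$.
- On any other parallel edge, both agents read $0$, and the new coordinates are consecutive.

When the chosen sheet is reached, each agent tests the value of $f$ at her position. This is also proper. An agent who has read a letter acts arbitrarily, and so does $b$ at $b_L$ or $b_R$.

In every run, $a$ eventually reads a letter. Colour the run by her first one. At a grid edge, $b$ reads the same first letter in the same round. At $e_\mu$ the colour is $\mu$, and $b$ knows the state. So the plan reaches agreement.

**If $\gamma$ is not contractible, agreement is impossible.** Fix a plan. View the model after $t$ rounds as a bipartite graph, with records as vertices and runs as edges. Let $Z_t$ be the subgraph formed by the runs from grid edges. It maps to $\Gamma$.

A vertex of $Z_t$ is a *$\mu$-port* if it is $a$'s record in some run from $e_\mu$. A subgraph of $Z_t$ *carries a sheet* if some sheet has a graph homomorphism into it that commutes with the maps to $\Gamma$. It suffices to prove the following claim, since it connects a run from $e_L$ with a run from $e_R$.

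> For every $t$, some connected component of $Z_t$ carries a sheet and contains an $L$-port and an $R$-port.

For $t=0$, take $\Gamma$. Now let $Z$ be such a component of $Z_t$. The plan assigns a setting to each of its vertices. Write $u^z$ for the record $u$ extended by the reading $z$.

*Case 1: some edge $uv$ of $Z$ has improper settings.* Every grid edge allows $LL$ and $RR$, so $Z_{t+1}$ contains two copies $Z^L$ and $Z^R$ of $Z$. They are joined by the edge $u^Lv^R$. The first copy carries a sheet and contains an $L$-port, and the second contains an $R$-port.

*Case 2: all edges of $Z$ have proper settings.* As $Z$ is connected, either all its vertices test or all stretch in one direction. If they tested, the sheet would have a filling, contrary to Lemma A.1. So they stretch, say horizontally. The vertical case is symmetric.

For each edge $uv$ of $Z$, the vertices $u^0$ and $v^0$ are joined in $Z_{t+1}$, either directly or by the path $u^0v^1u^1v^0$. So all the vertices $u^0$ lie in one component, which contains ports of both kinds.

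Let $g:I_{n_1}\square I_{n_2}\to Z$ be the map of the sheet. Its vertical edges are proper, so the bit chosen at $g(i,j)$ depends only on $i$. Call it $c_i$. Take the list $(0,0),(1,0),\dots,(n_1,0)$. Whenever $c_i\ne c_{i+1}$, insert $(i+1,1),(i,1)$ between $(i,0)$ and $(i+1,0)$. Write the resulting list as $(i_l,z_l)_l$, and put
$$g'(l,j)=g(i_l,j)^{z_l}.$$
By the table of responses, $g'$ preserves horizontal and vertical edges. Moreover, $l\mapsto\alpha(i_l)$ is a walk from $0$ to $3$. So $g'$ maps a sheet into the component of $g(0,0)^0$. This proves the claim.

**Finite levels of mutual knowledge.** By Theorem 3.2, it suffices to show that no no-learning model $P\to M_0$ connects a world over $e_L$ with a world over $e_R$. Suppose one does, and view it as a bipartite multigraph of classes. Agent $b$ distinguishes $e_L$ and $e_R$ from all other states. Hence there is a simple path $u_0,\dots,u_l$ of worlds over grid edges, where the vertices $u_0$ and $u_l$ are $a$-classes containing worlds over $e_L$ and $e_R$, respectively.

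If $l=0$, let $u_0$ test. An uninformative answer would have to show both $L$ and $R$ there.

If $l>0$, let every vertex stretch in the direction of the edge $u_0u_1$, with bit $0$ at $u_0$ and bit $1$ elsewhere. Consider an uninformative answer. A letter anywhere on the path would spread to both ends, and one end forbids it. So all readings on the path are numbers, and both ends read $0$. The edges between $u_1$ and $u_l$ force equal readings, so $u_1$ reads $0$. But the edge $u_0u_1$ forbids $00$. ∎

### A.4 Proof of Theorem 5.1

Both problems are in $\Sigma^0_1$, because plans can be enumerated and checked. Part (i) follows from the homomorphism $M_\sigma\to M_0$ and the plan of length zero. Part (ii) follows from Proposition 2.5 and Theorem 3.2. For the lower bounds, we reduce from the existence of a plan for $\mathcal G$ that reaches agreement.

**Step 1: persistent goals that need common knowledge.** Let $q_L,q_R$ be worlds with the same state, and let $a\ne b$ be agents. To add an *$(a,b)$-ear* of length $2n\ge2$ is to add new worlds $r_1,\dots,r_{2n}$ with that state, and to extend the equivalence relations minimally so that
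$$q_L\sim_br_1\sim_ar_2\sim_b\cdots\sim_ar_{2n}\sim_bq_R.$$
This merges no existing classes.

**Lemma A.2.** Let $\varphi$ be persistent and not equivalent to a $C$-free goal. Then there are a model $P$, a world $w$, agents $a\ne b$, and worlds $q_L\not\sim_bq_R$ with the same state, such that $\varphi$ holds at $w$ in $P$ but fails there after adding an $(a,b)$-ear of any length from $q_L$ to $q_R$.

*Proof.* Let $\delta$ be the modal depth of $\varphi$. Up to equivalence, its vocabulary has finitely many $C$-free formulas of depth at most $\delta$. By assumption they do not determine the truth of $\varphi$. Taking a disjoint union, we find a model $M$ with worlds $w_1,w_2$ that agree on all these formulas, although $\varphi$ is true at $w_1$ and false at $w_2$.

Let $\Pi$ be the set of words over the agents that have length at most $\delta+1$ and no two equal adjacent letters. Its non-singleton $\sim_i$-classes are the pairs $\{\tau,\tau i\}$. Let $M'=M\times\Pi$, with componentwise relations and with states taken from $M$. The projection $M'\to M$ is a homomorphism, so $\varphi$ holds at $w=(w_1,\varepsilon)$.

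Add a separate component, the *hub*, which has one world for each state and in which all relations are universal. A *slot* consists of a world $(u,\tau)$ with $|\tau|=\delta+1$ and a pair of agents $a\ne b$. To *occupy* the slot is to add an $(a,b)$-ear from that world to the hub world with the same state.

Suppose all slots are occupied, by ears of arbitrary lengths, and call the result $P'$. We show that $\varphi$ fails at $w$ in $P'$.

For $|G|\ge2$, every world of $M'$ is $G$-connected to the hub: extend its word alternately by two agents of $G$, and then follow an ear. So each subformula $C_G\eta$ of $\varphi$ has one truth value in $P'$ at all worlds of $M'$. For a subformula $\theta$, let $\theta'$ be the result of replacing its outermost $C$-subformulas by these truth values.

Ears do not alter the classes of worlds $(u,\tau)$ with $|\tau|<\delta$. Each such $D_G$-class projects onto the $D_G$-class of $u$, and its words have length at most $|\tau|+1$. Induction on $\theta$ therefore gives
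$$P',(u,\tau)\models\theta\iff M,u\models\theta'$$
whenever $\theta$ has depth at most $\delta-|\tau|$. Since $w_1$ and $w_2$ agree on $\varphi'$, the goal $\varphi$ has the same value at $w$ and at $(w_2,\varepsilon)$. It fails at the latter, because $u\mapsto(u,\varepsilon)$ is a homomorphism $M\to P'$.

Now choose a minimal set $\Sigma$ of slots such that $\varphi$ fails at $w$ whenever exactly the slots in $\Sigma$ are occupied. This set is non-empty. Remove one slot from it. By minimality, the others can be occupied so that $\varphi$ holds at $w$. The resulting model $P$ and the removed slot are as required. ∎

Take $P$ from the lemma and add the 26 worlds of $\mathcal G$. On the variables of $\varphi$, give them all the state of $q_L$. Put $e_\mu$ in the $b$-class of $q_\mu$. For every agent other than $a$ and $b$, the new worlds form singleton classes.

Only $a$ and $b$ have controls. At worlds of $P$, everyone reads $0$. At the new worlds the responses are those of $\mathcal G$, and all other agents read what $a$ reads. Apply Lemma 4.1, and put $\mathcal T_0=\{w\}$.

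Under any plan $\sigma$, each world of $P$ has exactly one run, and these runs form a copy of $P$. The other runs are those of a plan for $\mathcal G$, and every plan for $\mathcal G$ arises in this way. The only links between the two parts are that the runs from $e_\mu$ lie in the $b$-class of $q_\mu$.

- Suppose the plan for $\mathcal G$ reaches agreement. Send its runs of colour $\mu$ to $q_\mu$, and fix $P$. Every agent's record determines the colour, so this is a homomorphism $M_\sigma\to P$ for the vocabulary of $\varphi$. Hence $\varphi$ holds at $w$.
- Suppose it does not. Then its graph has a path from the unique record at $b_L$ to the unique record at $b_R$. The edges of this path are the image of an ear. So $P$ with some ear maps homomorphically into $M_\sigma$, and $\varphi$ fails at $w$.

This proves (iii) for persistent goals. As $w$ has only one run, the same reduction works for almost sure attainability, which is in $\Sigma^0_1$ by (1).

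**Step 2: a light that reveals information.** Let $\psi$ be gainable, as witnessed by $h:M\to N$ and $w$. Put two models on the set $\Omega=M\sqcup N$. The *fine* model is the disjoint union. In the *coarse* model, two worlds are related when their images under $h\cup\mathrm{id}_N$ are related, so it is $N$ with some worlds duplicated. The fine partitions refine the coarse ones. At $w$, the formula $\psi$ is false in the coarse model and true in the fine one.

Call the agents of $\psi$ *spectators*, and add two new agents $a,b$. Take as worlds the pairs of a world of $\Omega$ and a world of $\mathcal G$. Agents $a$ and $b$ operate $\mathcal G$ and receive no other information. Each spectator has no controls and initially sees only her coarse class.

In each round a *light* is on or off. If it is on, every spectator reads her fine class. Otherwise she reads a blank. The state of the light will not depend on the $\Omega$-coordinate.

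The runs with a given on/off sequence are closed under the spectators' relations. For the spectators, these runs form a duplicated copy of the coarse model if the light was never on, and of the fine model otherwise. Hence

$$\psi\text{ holds at a run over }w\iff\text{the light was on at least once in that run.}\tag{2}$$

**Step 3: goals that can be both gained and lost.** Let $\varphi$ be gainable and not persistent. Then $\neg\varphi$ is gainable too. Apply Step 2 to both, obtaining $(\Omega^+,w^+)$ for $\varphi$ and $(\Omega^-,w^-)$ for $\neg\varphi$. Combine the two sets of worlds in one laboratory. The spectators can tell the halves apart, but $a$ and $b$ cannot.

In each round, $a$ and $b$ may additionally vote $L$, vote $R$, or abstain. Votes do not affect their readings. Write $\bar\mu$ for the letter other than $\mu$. A round is

- *silent* if both abstain;
- *good* if both vote the same $\mu$ and the state of $\mathcal G$ is not $e_{\bar\mu}$;
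- *bad* otherwise.

Over $\Omega^+$ the light is on in good rounds, and over $\Omega^-$ it is on in bad rounds. Lemma 4.1 applies, with a silent initial setting. Let $\mathcal T_0$ contain all worlds over $w^+$ or $w^-$.

By (2), a plan attains $\varphi$ exactly when every run of $\mathcal G$ has a good round and no bad round. In that case the first non-silent round of each run is good. Colouring the run by the vote in that round shows that agreement is reached. Conversely, a plan that reaches agreement can be carried out silently and followed by one round in which both agents vote the colour. This completes (iii).

**Step 4: permanent interventions.** Let $\varphi$ be gainable, and apply Step 2 to it. Realise $\mathcal G$ and the initial model as in Lemma 4.1. Add a binary noise variable $U_1$. For $i\in\{a,b\}$ and $\mu\in\{L,R\}$, add an endogenous *fuse* $V_{i,\mu}$ with range $\{0,1,2\}$ and law $V_{i,\mu}=U_1$. Agent $i$ controls her two fuses. Neither the fuses nor $U_1$ are observables.

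The spectators' readings are endogenous variables, defined as in Step 2. The light is on exactly when, for some $\mu$, the state of $\mathcal G$ is not $e_{\bar\mu}$ and
$$V_{a,\mu}=V_{b,\mu}=2,\qquad V_{a,\bar\mu}=V_{b,\bar\mu}=U_1.$$
These laws are recursive, and the light is initially off. Let $\mathcal T_0$ contain all worlds over $w$. By (2), a plan attains $\varphi$ exactly when the light comes on in every run.

If agreement can be reached, the agents reach it, and then each sets the fuse of the agreed colour to $2$. The light comes on.

Conversely, suppose a plan attains $\varphi$, and fix a run of $\mathcal G$ under it. The interventions of $a$ and $b$ along this run do not depend on $U_1$. If in each round some value of $U_1$ left the light off, it could stay off throughout. So there is a round in which the light is on for both values of $U_1$.

Which fuses have value $2$ does not depend on $U_1$, so the same $\mu$ serves for both values. In that round each $V_{i,\bar\mu}$ still follows $U_1$, and so has never been intervened on. Each $V_{i,\mu}$ has value $2$, and so has been. Thus $\mu$ names the first fuse on which $a$ intervened, and also the first on which $b$ intervened.

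Colour the run by $\mu$. Each agent's record determines this colour, and runs from $e_L$ and $e_R$ receive $L$ and $R$, respectively. So the underlying plan for $\mathcal G$ reaches agreement. This proves (iv). ∎
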